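# A Short Proof of the Gaussian Hanson-Wright Inequality with the Optimal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moshksar proved that the Gaussian Hanson-Wright inequality (HWI) holds with the constant $0.1457$ for symmetric matrices and with $\frac{9-\sqrt{17}}{32}\approx0.1524$ for positive-semidefinite matrices. We give one argument of a few lines that proves both statements, with the larger constant $\frac{1-\ln 2}{2}\approx 0.1534$ and for every real matrix. After a rescaling, the traces of all powers of the matrix from the second onward are bounded by the minimum that appears in HWI, and it remains to sum the series for $\ln 2$. The argument needs no auxiliary lemma, optimization, case distinction or numerical computation. The constant cannot be increased, even for identity matrices. Other substitutions in the same series give Moshksar's $m_\infty$ bound, his Schatten-norm bounds and his improved Laurent-Massart inequality, the last without positive-semidefiniteness.

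## I. Introduction

### A. Summary of prior art

Let $\underline{\boldsymbol x}$ be a standard Gaussian vector in $\mathbb R^n$, let $A$ be a nonzero real $n\times n$ matrix, and put
$$\boldsymbol\Delta=\underline{\boldsymbol x}^{\mathsf T}A\underline{\boldsymbol x}-\mathrm{tr}(A).\tag{1}$$
Write $\alpha=\|A\|$ for the operator norm and $\beta=\|A\|_2^2$ for the squared Hilbert-Schmidt norm. The Gaussian case of the Hanson-Wright inequality (HWI) [1], [2] provides an absolute constant $\kappa>0$ such that, for all $t>0$,
$$\Pr(\boldsymbol\Delta>t)\le e^{-\kappa M},\qquad M=\min\Big\{\frac{t^2}{\beta},\frac{t}{\alpha}\Big\}.\tag{2}$$

The value $\kappa=\frac18$ can be found in Giraud's book [3, Theorem B.8]. For positive-semidefinite $A$, the Laurent-Massart inequality (LMI) [4] reads
$$\Pr\big(\boldsymbol\Delta>2\sqrt{\beta z}+2\alpha z\big)\le e^{-z},\qquad z>0,\tag{3}$$
and gives $\kappa=1-\frac{\sqrt3}{2}\approx0.134$. Skórski [5] recently proved (3) for all symmetric matrices and a class of sub-Gaussian vectors. His Laplace bound has the optimal variance and scale parameters, but the resulting value of $\kappa$ is still $1-\frac{\sqrt3}{2}$.

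Larger values are due to Moshksar. In [6] he reached $0.1457$ and noted that the best constant was unknown. The leading result of [7], which we call *Moshksar's theorem*, is that (2) holds in the following two situations.

- **[7, Proposition 1].** $A$ is symmetric and $\kappa=b^*/4\approx0.1457$, where $b^*\in(0,1)$ solves $\ln(1-b)=-\frac32b$.
- **[7, Proposition 3].** $A$ is positive-semidefinite and $\kappa=\frac{9-\sqrt{17}}{32}\approx0.1524$.

Two further works are close to ours. Spokoiny [8, Theorem 2.1 and its proof] treats $A=I_n$ using the scalar inequality
$$z-\ln(1+z)\ge(1-\ln2)\min\{z^2,z\},\qquad z\geq0,\tag{4}$$
so our constant already occurs there for the chi-squared distribution. Breton, Houdré and Privault [9, Section 4] use covariance identities on Poisson space to obtain a tail bound for second-order Wiener integrals that has the form of (6) below. Combining (4) and (6) is another way to reach our constant, although we have not seen this consequence recorded.

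The tools we use are standard. The logarithmic series for the moment generating function appears, for example, in [6] and [10, Appendix A.2]. Taking the Chernoff parameter to be a minimum of two terms is customary in proofs of Bernstein-type inequalities. Our contribution is the normalization (14), which removes all the remaining steps of the earlier proofs and loses nothing in the constant.

### B. Contributions and main results

**1)** Our main result contains both parts of Moshksar's theorem.

**Proposition 1.** *For every nonzero real square matrix $A$ and every $t>0$, HWI holds with*
$$\kappa=\kappa^*:=\frac{1-\ln2}{2}=0.15342\ldots\tag{5}$$
*Equivalently, $\Pr(\boldsymbol\Delta>t)\le(2/e)^{M/2}$.*

*Proof.* See Section III, which depends on no other part of the paper. ∎

**2)** This constant is the best possible, even if a prefactor is allowed.

**Proposition 2.** *Let $C,\kappa>0$. If $\Pr(\boldsymbol\Delta>t)\le Ce^{-\kappa M}$ holds for $A=I_n$ and $t=n$ for every $n$, then $\kappa\le\kappa^*$.*

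*Proof.* See Section IV. ∎

Applying Proposition 1 to $\pm A$ gives $\Pr(|\boldsymbol\Delta|>t)\le2e^{-\kappa^*M}$. Thus $\kappa^*$ is also the largest constant in the two-sided inequality considered in [6].

**3)** For completeness, we derive the companion bounds of [7] from the same series. None of them is needed for Proposition 1. We claim no novelty for the first, in view of [9].

**Proposition 3.** *Let $A$ be symmetric and let $\nu\ge\beta/\alpha^2$ be real. Then*
$$\Pr(\boldsymbol\Delta>t)\le\Big(1+\frac{t}{\nu\alpha}\Big)^{\nu/2}e^{-\frac{t}{2\alpha}}.\tag{6}$$

*Proof.* See Section V. ∎

The rank $r(A)$ is an admissible value of $\nu$, and this choice is the $m_\infty$ bound [7, Corollary 1]. The next statement is the improved LMI [7, Proposition 2], which is proved there for positive-semidefinite matrices.

**Proposition 4.** *Let $A$ be symmetric, let $\frac23<a<1$, and set*
$$b=\frac{3a-2}{a(2a-1)},\qquad c=\frac{3a-2}{2(1-a)^2},\qquad\rho=\frac{\alpha t}{\beta}.$$
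*Then $\Pr(\boldsymbol\Delta>t)\le e^{\Lambda(t,a)}$, where*
$$\Lambda(t,a)=\begin{cases}-\dfrac{t}{2a\alpha}+\dfrac{\beta}{2a^2\alpha^2}\big(\sqrt{1+2a\rho}-1\big),&\rho\le c,\\[3mm]-\dfrac{bt}{2\alpha}+\dfrac{b^2\beta}{4(1-ab)\alpha^2},&\rho>c.\end{cases}\tag{7}$$
*Moreover, (6) with $\nu=\beta/\alpha^2$ is strictly sharper for all $a$ and $t$.*

*Proof.* See Section VI. ∎

The last statement is the family of Schatten-norm bounds [7, Proposition 4].

**Proposition 5.** *Let $A$ be symmetric, let $m\ge1$ be an integer and let $0<b<1$. Set*
$$\theta=\sum_{k=m+1}^\infty\frac{b^{k-m-1}}{k},\qquad\eta=\min\big\{((m+1)\theta)^{-1/m},\,b\big\}.\tag{8}$$
*Then*
$$\ln\Pr(\boldsymbol\Delta>t)\le\frac{r(A)}2\sum_{k=2}^m\frac{b^k}{k}-\frac{m\eta}{2(m+1)}\min\Big\{\Big(\frac{t}{\|A\|_{m+1}}\Big)^{1+\frac1m},\frac t\alpha\Big\}.\tag{9}$$

*Proof.* See Section VII. ∎

In the notation of [7], $\theta=\theta_m(b)$ and $\frac{m\eta}{2(m+1)}=\kappa_m(b)$. We do not revisit the remaining parts of that paper, such as the $\chi^2$, modified and Ruben-Kotz bounds.

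### C. Notation

Bold symbols are random and underlined symbols are vectors. A symmetric matrix $A$ has eigenvalues $\lambda_1,\dots,\lambda_n$ and Schatten norms $\|A\|_p=(\sum_i|\lambda_i|^p)^{1/p}$. In particular, $\alpha=\max_i|\lambda_i|$ and $\beta=\sum_i\lambda_i^2$. We use the convention $\ln0=-\infty$.

## II. Analysis of the Results in Subsection I-B

### A. Where the constants come from

Section III normalizes $A$ so that its traces are at most those of an identity matrix of dimension $M$, which need not be an integer. The same normalization turns the tail parameter into $M$. The bound $(2/e)^{M/2}$ is then the Chernoff bound for a chi-squared variable with $M$ degrees of freedom to exceed twice its mean. This explains both the value of $\kappa^*$ and its optimality.

The computation also explains the value $0.1457$. If $w=u/2$ in Section III is replaced by $w=bu$ with $0<b<1$, it gives HWI with the constant
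$$g(b)=b+\tfrac12\ln(1-b).\tag{10}$$
The equation defining $b^*$ says exactly that $g(b^*)=b^*/4$, so [7, Proposition 1] is the case $b=b^*\approx0.583$. The maximum of $g$ is $g(\frac12)=\kappa^*$.

### B. Comparison with earlier proofs

All of the following arguments begin with the exponential Markov inequality. They differ in what comes after it.

1. The proofs of $0.1457$ in [6] and [7] majorize $-\ln(1-x)$ by a quadratic on an interval of variable length. They then solve a constrained minimization in two cases and optimize the length, which leads to a transcendental equation.
2. The proof of $0.1524$ in [7] establishes a rational majorant, solves another constrained minimization in two cases, and compares the resulting piecewise exponent with $M$. It assumes nonnegative eigenvalues.
3. The route through [9] and [8] first obtains the full bound (6) and then needs the two-regime inequality (4). The second step remains even if (6) is proved by the elementary argument of Section V.

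In Section III, everything after Markov's inequality consists of one trace estimate and one substitution. Neither depends on the signs of the eigenvalues or on which term attains the minimum in $M$.

### C. A remark on the positive-semidefinite constant

Proposition 3 of [7] also asserts that $\frac{9-\sqrt{17}}{32}=0.152402\ldots$ is the largest constant that can be extracted from (7). This side assertion rests on a plot and needs a small correction, since $a=\frac{23}{32}$ gives $0.152428\ldots$. The Appendix verifies this and recovers the constants stated in that proposition. No tail bound of [7] is affected.

## III. Proof of Proposition 1

Replacing $A$ by $\frac12(A+A^{\mathsf T})$ preserves $\boldsymbol\Delta$ and increases neither norm, and $\boldsymbol\Delta=0$ if the new matrix vanishes. We may therefore assume that $A$ is symmetric and nonzero.

By rotational invariance, $\boldsymbol\Delta=\sum_i\lambda_i(\boldsymbol\xi_i^2-1)$ with independent standard normal $\boldsymbol\xi_i$. For $0<w<1/\alpha$ we have $\mathbb E[e^{w\lambda_i\boldsymbol\xi_i^2/2}]=(1-w\lambda_i)^{-1/2}$, and hence
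$$2\ln\mathbb E[e^{w\boldsymbol\Delta/2}]=\sum_{i=1}^n\big(-\ln(1-w\lambda_i)-w\lambda_i\big)=\sum_{k=2}^\infty\frac{w^k\,\mathrm{tr}(A^k)}{k}.\tag{11}$$
Markov's inequality gives
$$2\ln\Pr(\boldsymbol\Delta>t)\le-wt+\sum_{k=2}^\infty\frac{w^k\,\mathrm{tr}(A^k)}{k}.\tag{12}$$

Now put
$$u=\min\Big\{\frac1\alpha,\frac t\beta\Big\},\qquad\text{so that}\qquad u\alpha\le1,\quad u\beta\le t,\quad ut=M.\tag{13}$$
For every $k\ge2$,
$$u^k\,\mathrm{tr}(A^k)\le(u\alpha)^{k-2}\,u^2\beta\le ut=M.\tag{14}$$
Taking $w=u/2$ in (12) yields
$$2\ln\Pr(\boldsymbol\Delta>t)\le-\frac M2+M\sum_{k=2}^\infty\frac1{k2^k}=-\frac M2+M\Big(\ln2-\frac12\Big)=-(1-\ln2)M.\qquad∎$$

## IV. Proof of Proposition 2

Take $A=I_{2\ell}$ and $t=2\ell$, so that $M=2\ell$. The tail of a chi-squared variable with an even number of degrees of freedom is a finite Poisson sum. Keeping its last term and using Stirling's bound $\ell!\le e\sqrt\ell\,(\ell/e)^\ell$, we get
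$$\Pr(\boldsymbol\Delta>t)=\Pr(\chi^2_{2\ell}>4\ell)=e^{-2\ell}\sum_{j=0}^{\ell-1}\frac{(2\ell)^j}{j!}\ge\frac{e^{-2\ell}(2\ell)^\ell}{2\,\ell!}\ge\frac{(2/e)^\ell}{2e\sqrt\ell}=\frac{e^{-2\ell\kappa^*}}{2e\sqrt\ell}.$$
The hypothesis therefore forces
$$\kappa\le\kappa^*+\frac{\ln(2eC\sqrt\ell)}{2\ell}.$$
Let $\ell\to\infty$. ∎

## V. Proof of Proposition 3

For $k\ge2$ we have $\mathrm{tr}(A^k)\le\beta\alpha^{k-2}\le\nu\alpha^k$. Put $y=t/(\nu\alpha)$ and choose $w$ so that $w\alpha=y/(1+y)$. Then (12) gives
$$2\ln\Pr(\boldsymbol\Delta>t)\le-\frac{\nu y^2}{1+y}+\nu\Big(\ln(1+y)-\frac y{1+y}\Big)=-\nu\big(y-\ln(1+y)\big),$$
which is (6). ∎

## VI. Proof of Proposition 4

Take $\nu=\beta/\alpha^2$, so that $\nu\rho=t/\alpha$. The logarithm of the right-hand side of (6) is
$$-\frac\nu2\int_0^\rho\frac{z}{1+z}\,dz.$$
The exponent (7) has a similar form:
$$\Lambda(t,a)=-\frac\nu2\int_0^\rho p_a(z)\,dz,\qquad p_a(z)=\frac1a\bigg(1-\frac1{\sqrt{1+2a\min\{z,c\}}}\bigg).\tag{15}$$
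For $\rho\le c$, this follows by direct integration. For $\rho>c$, put
$$q=\sqrt{1+2ac}=\frac{2a-1}{1-a}=\frac1{1-ab}.$$
Then $p_a(c)=\frac{q-1}{aq}=b$ and $\int_0^cp_a=\frac{(q-1)^2}{2a^2}=bc-\frac{b^2q}{2}$. Hence $\int_0^\rho p_a=b\rho-\frac{b^2}{2(1-ab)}$, which gives (15) in this case too.

It remains to compare the integrands. For $0<z<c$, the inequality $p_a(z)<\frac z{1+z}$ is equivalent to
$$(1+2az)\big(1+(1-a)z\big)^2<(1+z)^2.$$
This holds because the right side minus the left side equals $2a(1-a)^2z^2(c-z)$. For $z\ge c$, the function $p_a$ is constant while $\frac z{1+z}$ increases, so $p_a(z)\le\frac z{1+z}$ there as well. Thus the right-hand side of (6) is strictly less than $e^{\Lambda(t,a)}$. ∎

## VII. Proof of Proposition 5

Write $N=\|A\|_{m+1}$ and choose
$$w=\eta\min\Big\{\frac{t^{1/m}}{N^{1+1/m}},\frac1\alpha\Big\}.$$
By (8), $w\alpha\le b$ and $\theta w^mN^{m+1}\le\frac t{m+1}$. The first inequality gives
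$$w^k\,\mathrm{tr}(A^k)\le\begin{cases}r(A)\,b^k,&2\le k\le m,\\(wN)^{m+1}b^{k-m-1},&k\ge m+1.\end{cases}$$
The terms of (12) with $k\ge m+1$ therefore sum to at most $\theta(wN)^{m+1}\le\frac{wt}{m+1}$. It follows that
$$2\ln\Pr(\boldsymbol\Delta>t)\le r(A)\sum_{k=2}^m\frac{b^k}k-\frac m{m+1}\,wt,$$
which is (9). ∎

## VIII. Concluding Remarks

The optimal constant in the Gaussian Hanson-Wright inequality is $\frac{1-\ln2}{2}$, whether one considers all real matrices, symmetric matrices or positive-semidefinite matrices. The gap between the two constants in [7] thus comes from the estimates used there. The upper bound follows from the trace estimate (14), and identity matrices supply the matching lower bound. Our argument relies on the exact Gaussian formula (11), so it does not decide whether the same constant holds for the sub-Gaussian vectors of [5].

## Appendix: The HWI Constant Implied by (7)

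The function $p_a$ in (15) is concave and nondecreasing, and $p_a(0)=0$. Hence $p_a(\rho v)\ge\min\{1,\rho\}\,p_a(v)$ for $v\geq0$, and
$$\int_0^\rho p_a(z)\,dz=\rho\int_0^1p_a(\rho v)\,dv\ge\min\{\rho,\rho^2\}\int_0^1p_a(v)\,dv,$$
with equality at $\rho=1$. For $\nu=\beta/\alpha^2$ we have $M=\nu\min\{\rho,\rho^2\}$. The largest $\kappa$ for which $\Lambda(t,a)\le-\kappa M$ always holds is therefore
$$K(a)=\frac12\int_0^1p_a(v)\,dv.$$
When $c\le1$, this equals $\frac b2-\frac{b^2}{4(1-ab)}$. Three choices are relevant.

1. For $a=\frac{7-\sqrt{17}}4$, we have $c=1$, $b=\frac12$ and $K(a)=\frac{9-\sqrt{17}}{32}$, as in [7].
2. For $a=1$ and $c=\infty$, the first line of (7) is the exponent of LMI, and $K(1)=1-\frac{\sqrt3}2$, again as in [7].
3. For $a=\frac{23}{32}$, we have $c=\frac{80}{81}$, $b=\frac{80}{161}$ and $1-ab=\frac9{14}$. This gives $K(a)=\frac{5080}{33327}>\frac{9-\sqrt{17}}{32}$.

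For every $\frac23<a<1$, the comparison in Section VI shows that
$$K(a)<\frac12\int_0^1\frac{v}{1+v}\,dv=\kappa^*.$$
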